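# A Fischer-Burmeister Type Merit Function for Every Joint Spectral Constraint on Real Symmetric Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\Gamma\subset\Re^d$ be a nonempty closed set. We construct a merit function for the set of commuting $d$-tuples of real symmetric $n\times n$ matrices with joint eigenvalues in $\Gamma$. It is the optimal value of a convex program, is orthogonally invariant, adds over diagonal blocks, and has a 4-Lipschitz gradient. It equals the squared Frobenius distance to the set up to a factor that depends only on $d$. For pairs of complex Hermitian matrices, an invariant additive function with Lipschitz and error bound constants independent of $n$ exists if and only if $\Gamma$ is porous.

## 1 Introduction

The Fischer-Burmeister function (FB function) $\Phi(X,Y)=(X^2+Y^2)^{1/2}-X-Y$ turns the semidefinite complementarity condition into a smooth unconstrained objective. Tseng [15] proved that $\|\Phi\|^2$ is differentiable, and Sim, Sun and Ralph [14] proved that its gradient is Lipschitz continuous. Bi, Pan and Chen [2] compared $\|\Phi\|$ with the natural residual, and thus with the distance to the complementarity set. The scalar merit function therefore keeps both its smoothness and its error bound when its arguments no longer commute.

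A pair $(X,Y)$ is complementary exactly when $X$ and $Y$ commute and their joint eigenvalues lie in $\{a\ge0,\ b\ge 0,\ ab=0\}$. We ask which other scalar constraints $\Gamma\subset\Re^d$ have an equally good matrix merit function. Examples are the vertical condition $\min(a,b,c)=0$, complementarity with variable bounds, and $\Gamma=\Re^d$, which is the joint diagonalization problem.

We show that for real symmetric matrices every nonempty closed $\Gamma$ has one (Theorem 3.2). It comes from a convex relaxation of the nearest point problem, and the gap of this relaxation is bounded independently of $n$ and $\Gamma$. For pairs of complex Hermitian matrices the answer is different: such a function exists if and only if $\Gamma$ is porous (Theorem 4.1). Our error bound constant comes from a compactness argument and is not explicit. We make no claim about stationary points.

The main step is Theorem 3.1. It says that the image of a real orthogonal projection has an orthonormal basis whose total spread is at most a constant times the gauge-invariant part of that spread, in the terminology of Marzari and Vanderbilt [11]. No periodicity, spectral gap or decay is assumed. For periodic gapped systems, the relation between finite spread and Chern numbers was established by Monaco, Panati, Pisante and Teufel [12].

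As a consequence, $d$ real symmetric matrices whose commutators are at most $\delta$ in the normalized Frobenius norm lie within $C_d\delta^{1/2}$ of commuting ones (Corollary 3.1). This exponent is optimal. Filonov and Kachkovskiy [6] obtained the exponent $4^{1-d}$ for Hermitian contractions; see [1] for recent work on that question. A semidefinite relaxation with rounding for the complementarity set itself is studied by Ding [4].

Several ideas are borrowed. Lemma 3.4 follows the plan of Friis and Rørdam's proof of Lin's theorem [7]: pass to a quotient algebra, make holes in squares, and then cut edges. The use of the Bott matrix and its real symmetry comes from Hastings and Loring [8] and Loring and Sørensen [10]. Averaging over projections to a skeleton goes back to Federer and Fleming [5], and Section 4 uses Choi's signature obstruction [3]. The new points are a version of the operator norm argument that tolerates errors of small rank, and an iteration over scales that turns it into a linear Frobenius estimate.

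Throughout, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_{op}$ is the operator norm, and $|A|=(A^*A)^{1/2}$. For a tuple $X=(X_1,\dots,X_d)$ we put $\|X\|^2=\sum_j\|X_j\|^2$, and products with a tuple are taken componentwise. Projections are orthogonal. When the scalars are real, "self-adjoint" and "unitary" mean real symmetric and real orthogonal. We write $\operatorname{dist}_\Gamma(X)$ for the distance from $X$ to the commuting self-adjoint tuples, of the same size and over the same scalars, whose joint eigenvalues lie in $\Gamma$.

## 2 Preliminaries

In this section the scalars are real or complex, and $\Gamma\subset\Re^d$ is nonempty and closed.

**Definition 2.1** *A function $\Psi$ on self-adjoint $d$-tuples of all sizes is a merit function of FB type for $\Gamma$ if the following hold, with positive constants independent of the size.*

*(P1) $\Psi(UXU^*)=\Psi(X)$ for unitary $U$, and $\Psi(\operatorname{diag}(X,X'))=\Psi(X)+\Psi(X')$.*

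*(P2) $\Psi$ is differentiable and $\nabla\Psi$ is globally Lipschitz continuous.*

*(P3) $c\operatorname{dist}_\Gamma(X)^2\le\Psi(X)\le C\operatorname{dist}_\Gamma(X)^2$.*

Property (P1) holds for the trace of any expression built from sums, products and matrix functions, such as $\|\Phi\|^2$.

Our function uses the translates $H_X(z)=\sum_j(X_j-z^{(j)}I)^2$ of the matrix under the FB square root, where $z^{(j)}$ is the $j$th coordinate of $z$. Define

$$\Psi_\Gamma(X)=\inf\Big\{\sum_i\operatorname{Trace}(E_iH_X(z_i))+\Big\|X-\sum_iz_iE_i\Big\|^2\ :\ z_i\in\Gamma,\ E_i\succeq0,\ \sum_iE_i=I\Big\},\tag{1}$$

where the families are finite. This is a convex program in the matrix-valued measure that has mass $E_i$ at $z_i$. For finite $\Gamma$ it is a convex quadratic semidefinite program.

A *labelled space* is a finite-dimensional coordinate space $K$ whose $i$th basis vector carries a label $z_i\in\Re^d$. Labels may repeat. Its position tuple is $N=\operatorname{diag}(z_i)$. Splitting the $E_i$ into matrices $vv^*$ of rank one, and taking the $v^*$ as the rows of $V$, gives

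$$\Psi_\Gamma(X)=\inf\{\|NV-VX\|^2+\|V^*NV-X\|^2\},\tag{2}$$

where $V$ runs over isometries into spaces labelled in $\Gamma$.

**Lemma 2.1** *$\Psi_\Gamma$ satisfies (P1), its gradient is 4-Lipschitz, and $\Psi_\Gamma\le2\operatorname{dist}_\Gamma^2$.*

**Proof.** Invariance is clear. Direct sums of isometries in (2) give subadditivity. Restricting an isometry to each of the two blocks gives the reverse inequality. Taking $V$ unitary gives the upper bound.

Let $g(A)$ be the infimum of $\sum_i|z_i|^2\operatorname{Trace}E_i$ over the families in (1) with $\sum_iz_iE_i=A$. This function is proper, convex and nonnegative. Expanding (1), we get

$$\Psi_\Gamma(X)=\inf_A\{g(A)+\|A-2X\|^2\}-2\|X\|^2.$$

We may replace $g$ by its closure. Let $p$ be the proximal map of $g/2$. By Moreau's theorem [13], $\Psi_\Gamma$ is differentiable and $\nabla\Psi_\Gamma(X)=-2(2p-\mathrm{id})(2X)$. The map $2p-\mathrm{id}$ is nonexpansive. **QED**

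Only the lower bound in (P3) remains. For a matrix $A$ between labelled spaces, with row labels $z_i$ and column labels $z'_j$, put

$$\mathcal E(A)=\sum_{i,j}|A_{ij}|^2|z_i-z'_j|^2=\|NA-AN'\|^2,\qquad b(A,\delta)=\sum_{|z_i-z'_j|>\delta}|A_{ij}|^2 .$$

We say that $A$ has *width* at most $\delta$ if $b(A,\delta)=0$. The width of a product is at most the sum of the widths.

**Definition 2.2** *The set $\Gamma$ is localizing, with constant $C$, if for every projection $P$ on a space labelled in $\Gamma$ there is an isometry $V'$ from some labelled space onto the image of $P$ with $\mathcal E(V')\le C\mathcal E(P)$.*

Moving each column label of $V'$ to a nearest point of $\Gamma$ at most doubles its distance from every row label. So the column labels can be taken in $\Gamma$ if $C$ is replaced by $4C$.

**Lemma 2.2** *If $\Gamma$ is localizing with constant $C$, then $\operatorname{dist}_\Gamma^2\le(1+\sqrt{8C})^2\Psi_\Gamma$. Conversely, if some function satisfies (P1) and (P3), then $\Gamma$ is localizing.*

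**Proof.** Let $V$ be as in (2) and $P=VV^*$. Then

$$\mathcal E(P)=2\|(I-P)NV\|^2\le2\|NV-VX\|^2.$$

Choose $V'$ with column labels in $\Gamma$ and $\mathcal E(V')\le4C\mathcal E(P)$. The matrix $U=V^*V'$ is unitary, and

$$X-UN'U^*=V^*(VX-NV)+V^*(NV'-V'N')U^*.$$

This proves the first assertion.

For the converse, let $P=VV^*$ and $X=V^*NV$, and let $X'$ be the compression of $N$ to $\ker P$. The tuple $\operatorname{diag}(X,X')$ is unitarily equivalent to a tuple at squared distance $\mathcal E(P)$ from $N$. Hence

$$c\operatorname{dist}_\Gamma(X)^2\le\Psi(X)+\Psi(X')\le C\mathcal E(P).$$

If $Y$ attains $\operatorname{dist}_\Gamma(X)$, then $\|NV-VY\|^2=\frac12\mathcal E(P)+\|X-Y\|^2$. Writing $V$ in a joint eigenbasis of $Y$ gives $V'$. **QED**

**Definition 2.3** *A set $\Gamma\subset\Re^2$ is porous if there is $\alpha>0$ such that every disc, of any radius $r$, contains an open disc of radius $\alpha r$ disjoint from $\Gamma$.*

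We shall use four elementary facts.

(a) Divide $\Re^d$ into half-open cubes of side $r$, and call two cubes neighbors if their closures meet. If the only nonzero blocks of $A$ are between neighbors, then $\|A\|_{op}$ is at most $3^d$ times the largest operator norm of a block. Let $\mathcal T_rA$ keep just the blocks between neighbors. It keeps every entry at distance at most $r$, has width at most $2\sqrt d\,r$, and satisfies $\|\mathcal T_rA\|_{op}\le3^d\|A\|_{op}$.

(b) Let $\nu_t(A)$ be the number of singular values of $A$ exceeding $t$. It is the least rank of a matrix $R$ with $\|A-R\|_{op}\le t$. Thus $\nu_{s+t}(A+B)\le\nu_s(A)+\nu_t(B)$. Also $\nu_t(A)\le\|A\|^2/t^2$.

(c) For self-adjoint $A$, let $[A]$ be its spectral projection for $(1/2,\infty)$. Checking eigenvalues shows that $[A]-A=B(A^2-A)$ with $\|B\|_{op}\le2$.

(d) By Takagi's factorization, a symmetric bilinear form on a complex inner product space is diagonal and nonnegative in some orthonormal basis. In particular, a complex symmetric matrix $Z$ can be written as $U|Z|$ with $U$ a complex symmetric unitary. A real-valued function of such a $U$ is both symmetric and Hermitian, and so is real.

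## 3 The proof

We may assume $d\ge2$, since a line embeds in the plane. We treat two cases together.

* Case (R): the scalars are real and $\Gamma=\Re^d$.
* Case (C): the scalars are complex and $\Gamma\subset\Re^2$ is porous.

The letter $C$ denotes constants that depend only on $d$ and, in Lemma 3.5 and Theorem 3.1, on the porosity constant in case (C).

**Lemma 3.1** *Let $A^*=-A$ have width at most $r$, with $\|A\|_{op}\le1$. There is a unitary $\operatorname{Exp}(A)=I+A+S$ of width at most $Cr$ with $\|S\|_{op}\le C\|A\|_{op}^2$ and $\|S\|\le C\|A\|_{op}\|A\|$.*

**Proof.** Consider the unordered pairs of neighboring cubes of side $r$, allowing the two cubes to coincide. Color these pairs with at most $C$ colors so that distinct pairs of one color share no cube. Let $A_l$ consist of the blocks of $A$ belonging to pairs of color $l$. Then $A=\sum_lA_l$, and neither norm of $A_l$ exceeds that of $A$. Each $e^{A_l}$ has width at most $2\sqrt d\,r$. Put $\operatorname{Exp}(A)=\prod_le^{A_l}$ and expand. **QED**

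The next lemma is the usual Newton step for block diagonalization, with an error term.

**Lemma 3.2** *There is $c_0=c_0(d)\ge4$ with the following property. Let $P=D+E+R$, where $P$ is a projection, $D$ is a diagonal projection, and $E$ is self-adjoint of width at most $r$ with $\|E\|_{op}\le1$. Then $WPW^*=D+E'+R'$, where $W$ is unitary, $E'$ is self-adjoint, both have width at most $c_0r$, and*

$$\|W-I\|\le c_0\|E\|,\quad\|E'\|_{op}\le c_0\|E\|_{op}^2,\quad\|E'\|\le c_0\|E\|_{op}\|E\|,\quad\|R'\|\le4\|R\|.$$

**Proof.** Write $B^\circ=DBD+(I-D)B(I-D)$. Put $A=DE-ED$ and $W=\operatorname{Exp}(A)$. Since $AD-DA=E^\circ-E$, the first order terms cancel in

$$F=W(D+E)W^*-D-E^\circ .$$

Hence $E'=F+(I-2D)(E^2)^\circ$ satisfies the stated bounds.

For $\Delta=P-D$, the equation $P^2=P$ gives $\Delta^\circ=(I-2D)(\Delta^2)^\circ$. Moreover, $\Delta^2-E^2=\Delta R+RE$ and $\|\Delta\|_{op}\le1$. Therefore $\|E^\circ-(I-2D)(E^2)^\circ\|\le3\|R\|$. The matrix $R'$ is this difference plus $WRW^*$. **QED**

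The following lemma is where real scalars are needed.

**Lemma 3.3** *Let $H$ be real symmetric and $Z$ complex symmetric. There are a complex symmetric unitary $U$ and a Hermitian contraction $F$ such that*

$$B:=\begin{bmatrix}H&Z^*\\Z&-H\end{bmatrix}=\begin{bmatrix}F&(I-F^2)^{1/2}U^*\\U(I-F^2)^{1/2}&-UFU^*\end{bmatrix}|B|.\tag{3}$$

**Proof.** The antiunitary map $\Theta(v,w)=(-\bar w,\bar v)$ anticommutes with $B$. It satisfies $\Theta^2=-I$ and $\Theta\xi\perp\xi$. So $\ker B$ has an orthonormal basis of pairs $\xi,\Theta\xi$. Let $\mathcal L$ be spanned by the positive spectral subspace of $B$ and one vector from each pair. Then $\Theta\mathcal L=\mathcal L^\perp$ and $B=(2P_{\mathcal L}-I)|B|$, where $P_{\mathcal L}$ is the projection onto $\mathcal L$.

Let $\mathcal F$ be the set of first components of vectors in $\mathcal L$. From $\Theta\mathcal L=\mathcal L^\perp$ we see that $(0,w)\in\mathcal L$ exactly when $\bar w\perp\mathcal F$. The orthogonal complement of these vectors in $\mathcal L$ is the graph of a linear map $T$ from $\mathcal F$ to its complex conjugate. The relation $\Theta\mathcal L\perp\mathcal L$ says that the bilinear form $v^TTv'$ on $\mathcal F$ is symmetric.

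Diagonalize this form by (d), and extend the resulting basis of $\mathcal F$ to an orthonormal basis $(f_i)$ of the whole space. Then $\mathcal L$ has an orthonormal basis $(\cos\alpha_i\,f_i,\ \sin\alpha_i\,\bar f_i)$ with $0\le\alpha_i\le\pi/2$. Take $U=\sum_i\bar f_if_i^*$ and $F=\sum_i\cos(2\alpha_i)f_if_i^*$. The first factor on the right of (3) is then $2P_{\mathcal L}-I$. **QED**

Let $\Sigma_1$ and $\Sigma_2$ be the unions of the closed edges and of the closed squares of the unit lattice in $\Re^d$.

**Lemma 3.4** *For every $\epsilon>0$ there are $\eta>0$ and $C_\epsilon$, depending only on $\epsilon$ and $d$, with the following property. Let $M$ be self-adjoint, of width at most $\eta$, on a labelled space $K$, with $\|M\|_{op}\le3^d$. Suppose that the scalars are real and the labels lie in $\Sigma_2$, or that the scalars are complex and the labels lie in $\Sigma_1$.*

*Then there are a space $K'$, labelled by labels of $K$, with $\dim K'\le10^d\dim K$, and a unitary $W$ on $K\oplus K'$ of width at most $C_\epsilon$, such that*

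$$\nu_\epsilon\big(W\operatorname{diag}(M,0)W^*-\operatorname{diag}(0,I)\big)\le C_\epsilon\,\nu_\eta(M^2-M).$$

**Proof.** Suppose that this fails for some $\epsilon$ and one of the two kinds of scalars. Let $M_k$ be a counterexample for $\eta=1/k$ and $C_\epsilon=k$, and put $r_k=\nu_{1/k}(M_k^2-M_k)$.

Call a sequence $(A_k)$ of complex matrices, bounded in operator norm, *negligible* if for every $t>0$ there is $c_t$ with $\nu_t(A_k)\le c_tr_k$ for all large $k$. By (b), the negligible sequences form a closed two-sided ideal in the $C^*$-algebra of bounded sequences of square matrices of given sizes. This ideal contains all sequences tending to zero in operator norm. We suppress $k$ and write $\equiv$ for equality in the quotient. Then $M^2\equiv M$.

"Periodic" will mean invariant under $10\mathbb Z^d$. There are finitely many classes of vertices, edges and squares under these translations. We identify a function of the labels with a diagonal matrix. By (a) and uniform continuity,

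$$fM\equiv Mf\quad\text{for every continuous periodic function }f.\tag{4}$$

Assign each basis vector to one square containing its label.

*Step 1: from squares to edges.* Let $\mathcal B$ be the algebra of continuous periodic complex functions on $\Sigma_1$. We construct a linear map $\theta$ on $\mathcal B$ that induces a unital $*$-homomorphism into the quotient, with $\theta(f)M\equiv M\theta(f)$. The matrix $\theta(f)$ will be block diagonal over the squares, and its block at $S$ will vanish if $f=0$ on $\partial S$. For real scalars and real $f$, it will be real symmetric.

If the labels lie in $\Sigma_1$, take $\theta(f)=f$. Suppose now that the scalars are real.

For a square $S$ with center $o$, let $\gamma_S$ be the radial parametrization of $\partial S$ by the complex unit circle, chosen compatibly with translations. Write the points of $S$ as $o+\rho(\gamma_S(\omega)-o)$, with $0\le\rho\le1$ and $|\omega|=1$. Put $\omega=1$ at the center. Define

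$$h=\cos(\pi\min(2\rho,1)),\qquad x=\omega(1-h^2)^{1/2},\qquad\chi=(1+h)/2.$$

These are continuous periodic functions on $\Sigma_2$. Both $x$ and $\chi$ vanish where $\rho\ge1/2$.

Let $M'$ be the block diagonal part of $M$ over the squares, and let $Q=[M']$. If $g$ is one of $x,\bar x,\chi$, then $M'g=Mg$ for large $k$. By (4),

$$M'^2g=M'Mg\equiv M'gM=MgM\equiv Mg=M'g.$$

Fact (c), together with taking adjoints, now gives

$$Qg\equiv Mg\equiv gM\equiv gQ.\tag{5}$$

Put $H=QhQ+(I-Q)h(I-Q)$ and $Z=QxQ+(I-Q)x(I-Q)$. Then $H\equiv h$ and $Z\equiv x$. Since $Q$ is real, we can apply Lemma 3.3 separately to the image and the kernel of $Q$ in each square, using real orthonormal bases. We obtain a complex symmetric unitary $U$ that is block diagonal over the squares and commutes with $Q$.

As $h^2+|x|^2=1$, we have $|B|\equiv I$. Comparing blocks in (3) gives

$$Uh\equiv hU,\qquad U(1-h^2)^{1/2}\equiv\omega(1-h^2)^{1/2}.\tag{6}$$

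For $f\in\mathcal B$, let $f^U$ and $f^\omega$ have the blocks $(f\circ\gamma_S)(U)$ and $(f\circ\gamma_S)(\omega)$ at $S$. Only finitely many functions $f\circ\gamma_S$ occur. Approximate them by trigonometric polynomials and use $1-h^2=4\chi(1-\chi)$. Then (6) gives

$$\chi f^U\equiv f^U\chi,\qquad\chi(1-\chi)f^U\equiv\chi(1-\chi)f^\omega .$$

These two relations show that

$$\theta(f)=\chi^{1/2}f^U\chi^{1/2}+(1-\chi)f^\omega$$

is multiplicative in the quotient. Its first term commutes with $M$ there by (5), because $f^U$ commutes with $Q$. Its second term is a continuous periodic function on $\Sigma_2$, so (4) applies to it. The remaining properties follow from the formula and (d).

*Step 2: from edges to vertices.* Fix a class $e$ of edges, with affine coordinate $t\in[0,1]$. Let $g$ be a function of $t$ that vanishes at $0$ and $1$. We regard $g$ both as a function of $\exp(2\pi it)$ on the circle and as a periodic function $g_e$ on $\Sigma_1$ that vanishes off the edges in $e$. For $y(t)=\exp(2\pi it)-1$, put

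$$Y_e=I+\tfrac12\big(M\theta(y_e)+\theta(y_e)M\big).$$

This matrix is unitary in the quotient, and it is complex symmetric when the scalars are real. The matrix $Y_e-I$ has one diagonal block for each edge in $e$, supported within maximum-norm distance 2 of that edge.

Let $u_e$ be a unitary polar factor of $Y_e$, chosen block by block and equal to the identity elsewhere. For real scalars choose it complex symmetric, by (d). Then $u_e\equiv Y_e$, and so

$$g(u_e)\equiv M\theta(g_e)\quad\text{for continuous }g\text{ with }g(0)=g(1)=0.\tag{7}$$

Consider the algebra of functions $f+\sum_eg^e_e$, where $f\in\mathcal B$ and each $g^e$ is bounded, Borel, and zero outside $[1/4,3/4]$. Send such a function to the class of

$$\tfrac12\big(M\theta(f)+\theta(f)M\big)+\sum_eg^e(u_e).\tag{8}$$

This is well defined by (7). To see that it is a $*$-homomorphism, let $\kappa$ be continuous, equal to 1 on $[1/4,3/4]$, and zero at $0$ and $1$. Then $g^e(u_e)\equiv g^e(u_e)M\theta(\kappa_e)$. Consequently

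$$g^e(u_e)M\theta(f)\equiv(g^e\cdot f|_e)(u_e),\qquad g^e(u_e)g^{e'}(u_{e'})\equiv0\quad(e\ne e'),$$

which is multiplicativity.

Cut every edge at its midpoint, assigning the midpoint periodically to one of the halves. For a class $v$ of vertices, apply (8) to the indicator of the half-edges at these vertices. We obtain self-adjoint matrices $R_v$ that are mutually orthogonal projections in the quotient, with $\sum_vR_v\equiv M$.

Each $R_v$ has one diagonal block for each vertex in $v$, supported within maximum-norm distance 3 of that vertex. It is real when the scalars are real. The projection $[R_v]$ has the same properties, and $[R_v]\equiv R_v$ by (c).

*Step 3: the rotation.* Choose an orthonormal basis for the image of every block of every $[R_v]$. Let $T:K'\to K$ have all these vectors as its columns, and label each column by a label in its support. Then $\dim K'\le10^d\dim K$, and the width and operator norm of $T$ are at most $C$. Moreover, $T^*T\equiv I$ and $TT^*\equiv M$. It follows that

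$$e^A\operatorname{diag}(M,0)e^{-A}\equiv\operatorname{diag}(0,I),\qquad A=\frac\pi2\begin{bmatrix}0&-T\\T^*&0\end{bmatrix}.$$

By Lemma 3.1, $W=\operatorname{Exp}(A/m)^m$ satisfies $\|W-e^A\|_{op}\le\epsilon/(4\cdot3^d)$ for some $m=m(\epsilon,d)$. Its width is at most $Cm$. For large $k$, this $W$ satisfies the conclusion with $C_\epsilon=k$, a contradiction. **QED**

We next pass from one length scale to one about $L$ times larger. The weight in $\mathcal E$ grows by about $L^2$. Only a fraction of order $L^{-3}$ of the labels cannot be moved to $\Sigma_2$, and the difference between these exponents gives a contraction.

**Lemma 3.5** *In cases (R) and (C) there are constants $\Lambda\ge1$ and $C$ with the following property. Let $P$ be a projection and $D$ a diagonal projection on a space labelled in $\Gamma$. Let $\delta>0$, $a=\|P-D\|^2$ and $b=b(P,\delta)$.*

*After adding basis vectors with existing labels, and extending $P$ by zero, one can find a diagonal projection $D'$ and a unitary $W$ of width at most $\Lambda\delta$ such that*

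$$\|W-I\|^2\le Ca,\qquad\|WPW^*-D'\|^2\le Cb+\frac a{32\Lambda^2}.$$

**Proof.** Put $\epsilon=1/(4\cdot3^dc_0)$, and take $\eta$ from Lemma 3.4. Fix $\tau>0$ sufficiently small in terms of $d,\epsilon,\eta$. Let $L$ be a large number. Until the last line of the proof, the constants $C$ do not depend on $L$. Put $\beta^2=b+L^{-3}a$.

*Step 1: reduction to $Ca$ coordinates.* Let $M_0=\mathcal T_\delta P$ and $F=M_0-D$. Then $\|P-M_0\|^2\le b$ and $\|F\|^2\le a$.

Group the basis vectors according to their cube of side $\delta$ and their diagonal entry in $D$. Restrict $F$ to the span of each group, and take the right singular vectors with singular values exceeding $\tau$. There are at most $a/\tau^2$ such vectors in all.

Choose a unitary $O$ that preserves the span of each group and carries the span of these vectors to a coordinate subspace $G$. We can arrange that $\operatorname{rank}(O-I)\le2a/\tau^2$. Then $O$ commutes with $D$, has width at most $\sqrt d\,\delta$, and satisfies $\|O-I\|^2\le Ca$. Conjugate $P$ and $M_0$ by $O$, keeping the same names.

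Let $M$ be the compression of $M_0$ to $G$, and let $D_1$ be the restriction of $D$ to $G^\perp$. By (a), the restriction of $F$ to $G^\perp$ has operator norm at most $2\cdot3^d\tau$. Hence

$$\|M_0-\operatorname{diag}(M,D_1)\|_{op}\le4\cdot3^d\tau.\tag{9}$$

*Step 2: moving the labels.* Put $s=L\delta$. In case (R), let $\lambda=2\sqrt d\,\delta/\eta$, and take $L$ so large that $s>\lambda$. Let $\psi:\Re\to\Re$ rise linearly from 0 to 1 on $[0,\lambda]$, be constant on $[\lambda,s]$, and satisfy $\psi(t+s)=\psi(t)+1$. For $y\in[0,s]^d$ define

$$\varphi(z)=\big(\psi(z^{(1)}-y^{(1)}),\dots,\psi(z^{(d)}-y^{(d)})\big).$$

This map is $1/\lambda$-Lipschitz. The point $\varphi(z)$ lies in $\Sigma_2$ unless at least three of its coordinates are not integers. For uniformly distributed $y$, that event has probability at most $d^3(\lambda/s)^3$. Choose $y$ for which it occurs for at most $CL^{-3}a$ basis vectors of $G$. Remove these from $G$, and redefine $M$ and $D_1$ accordingly. This changes $\operatorname{diag}(M,D_1)$ by a matrix of rank at most $CL^{-3}a$.

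In case (C), consider the grid of squares of side $s$. Within distance $s/4$ of the center of each square, choose a disc of radius $\alpha s/4$ that misses $\Gamma$. Project radially from the center of this disc to the boundary of the square, and divide by $s$. The radial projections are uniformly Lipschitz off the discs and fix the grid lines. So the resulting map $\varphi:\Gamma\to\Sigma_1$ is $C/s$-Lipschitz. No basis vector has to be removed.

In both cases, for large $L$, the matrix $M$ has width at most $\eta$ with respect to the labels $\varphi(z_i)$. Also,

$$|z-z'|\le Cs\,(1+|\varphi(z)-\varphi(z')|).\tag{10}$$

By (9) and (b), $P-\operatorname{diag}(M,D_1)$ is the sum of a matrix of operator norm at most $(4\cdot3^d+1)\tau$ and a matrix of rank at most $C\beta^2$. Since $P^2=P$ and $\tau$ is small,

$$\nu_\eta(M^2-M)+\nu_\epsilon\big(P-\operatorname{diag}(M,D_1)\big)\le C\beta^2 .$$

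Apply Lemma 3.4 to $M$, and extend the resulting unitary by the identity to get $W_1$. Return to the original labels, giving a new vector with label $\varphi(z_i)$ the label $z_i$. By (10), $W_1$ has width at most $CL\delta$.

Let $D'$ equal $0$ on $G$, $D_1$ on the other old coordinates, and $I$ on $K'$. Put $P_1=W_1PW_1^*$. Since $\dim G+\dim K'\le Ca$, we have

$$\|W_1-I\|^2\le Ca,\qquad\|P_1-D'\|^2\le Ca,\qquad\nu_{2\epsilon}(P_1-D')\le C\beta^2 .$$

*Step 3: Newton steps.* The projection $P_1$ is within Frobenius distance $\sqrt b$ of $W_1M_0W_1^*$, which has width at most $r=CL\delta$. Obtain $E_*$ from $P_1-D'$ by replacing the eigenvalues of modulus greater than $2\epsilon$ by zero. These eigenvalues have modulus at most 1. Put $E=\mathcal T_rE_*$. Then $P_1=D'+E+R$, where $E$ has width at most $CL\delta$ and

$$c_0\|E\|_{op}\le\tfrac12,\qquad\|E\|\le C\sqrt a,\qquad\|R\|\le C\beta.$$

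Apply Lemma 3.2 $j$ times. This makes $c_0\|E\|_{op}\le2^{-2^j}$ and multiplies $\|E\|$ by at most $2^{1-2^j}$. Take the least $j$ with $2^{2^j}\ge L^2$, and put $\ell=c_0^j$. Then $\ell\le C(\log L)^C$.

Let $W$ be the product of all the unitaries used, including $O$. Its width is at most $\Lambda\delta$ with $\Lambda=C\ell L$, and

$$\|W-I\|^2\le Ca,\qquad\|WPW^*-D'\|^2\le C\ell^2(b+L^{-3}a).$$

Since $\Lambda^2\ell^2L^{-3}=C\ell^4/L\to0$, a sufficiently large fixed $L$ gives the result. **QED**

**Theorem 3.1** *For real scalars, $\Re^d$ is localizing, with a constant depending only on $d$. For complex scalars, every nonempty closed porous subset of $\Re^2$ is localizing, with a constant depending only on its porosity constant.*

**Proof.** Let $P$ be a projection. Unitaries of width zero commute with $N$ and preserve $\mathcal E$. So we may assume that each block of $P$ belonging to a single label is diagonal.

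Let $\delta_0>0$ be smaller than all positive distances between labels. Put $\delta_k=(4\Lambda)^k\delta_0$ and $b_k=b(P,\delta_k)$. Summing a geometric series for each entry gives

$$\sum_k\delta_k^2b_k\le2\mathcal E(P).\tag{11}$$

Obtain $D_0$ by rounding the diagonal entries of $P$ to 0 or 1. Since $P_{ii}-P_{ii}^2=\sum_{j\ne i}|P_{ij}|^2$, we have $\|P-D_0\|^2\le2b_0$.

Start with $U_0=I$. Suppose that we have a unitary $U_k$ of width at most $\delta_k$ and a diagonal projection $D_k$. Put $P_k=U_kPU_k^*$ and $a_k=\|P_k-D_k\|^2$. Splitting the entries of $P$ at distance $\delta_k$ shows that $b(P_k,3\delta_k)\le b_k$.

Lemma 3.5, with $\delta=3\delta_k$, gives $W_k$ and $D_{k+1}$. Earlier unitaries are extended by the identity on the new coordinates. Then $U_{k+1}=W_kU_k$ has width at most $\delta_{k+1}$, and

$$\|W_k-I\|^2\le Ca_k,\qquad\delta_{k+1}^2a_{k+1}\le C\delta_k^2b_k+\tfrac12\delta_k^2a_k.$$

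Stop at an index $m$ for which $\delta_m$ exceeds the diameter of the set of labels. This set has not changed. By (11),

$$\sum_{k\le m}\delta_k^2a_k\le C\mathcal E(P).\tag{12}$$

The ranks of $P_m$ and $D_m$ differ by at most $a_m$. Changing at most $a_m$ entries of $D_m$ gives a diagonal projection $D$ of the same rank as $P_m$, with $\|P_m-D\|^2\le4a_m$. Rotation through the principal angles gives a unitary $W_m$ with $W_mP_mW_m^*=D$ and $\|W_m-I\|^2\le8a_m$. Put $U=W_mU_m$.

Since $U_k$ has width at most $\delta_k$,

$$b(U,\delta_k)^{1/2}\le\|U-U_k\|\le C\sum_{j=k}^m\sqrt{a_j}.$$

Young's convolution inequality and (12) now yield

$$\mathcal E(U)\le\sum_{k<m}\delta_{k+1}^2\,b(U,\delta_k)\le C\sum_{k<m}\Big(\sum_{j=k}^m(4\Lambda)^{k-j}\delta_j\sqrt{a_j}\Big)^2\le C\mathcal E(P).$$

The columns of $U^*$ selected by $D$ form an orthonormal basis of the image of $P$. In particular, they lie in the original space. They define the required $V'$. **QED**

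**Theorem 3.2** *For every $d$ there is $c_d>0$ such that, for every nonempty closed $\Gamma\subset\Re^d$, every $n$, and all $d$-tuples $X,X'$ of real symmetric $n\times n$ matrices,*

$$c_d\operatorname{dist}_\Gamma(X)^2\le\Psi_\Gamma(X)\le2\operatorname{dist}_\Gamma(X)^2,\qquad\|\nabla\Psi_\Gamma(X)-\nabla\Psi_\Gamma(X')\|\le4\|X-X'\|.$$

*Moreover, $\Psi_\Gamma$ satisfies (P1), so it is a merit function of FB type.*

**Proof.** A subset of a localizing set is localizing with the same constant. Combine Theorem 3.1 with Lemmas 2.1 and 2.2. **QED**

**Corollary 3.1** *Let $X_1,\dots,X_d$ be real symmetric $n\times n$ matrices with $n^{-1/2}\|X_iX_j-X_jX_i\|\le\delta$ for all $i,j$. There is a commuting real symmetric tuple $Y$ with $n^{-1/2}\|X-Y\|\le C_d\delta^{1/2}$.*

**Proof.** We may assume $\delta>0$. Put $s=\delta^{1/2}$. For $l\in\mathbb Z$, let $f_l(t)=\cos(\frac\pi2(t/s-l))$ when $|t/s-l|\le1$, and let $f_l(t)=0$ otherwise. Then $\sum_lf_l^2=1$, and $t\mapsto(f_l(t))_l$ is $\pi/(2s)$-Lipschitz in the Euclidean norm. Working in an eigenbasis of $X_i$, we get

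$$\sum_l\|f_l(X_i)X_j-X_jf_l(X_i)\|^2\le\frac{\pi^2n\delta^2}{4s^2},\qquad\sum_l\|(slI-X_i)f_l(X_i)\|^2\le ns^2 .$$

Let $V$ be the column of the nonzero blocks $f_{k_d}(X_d)\cdots f_{k_1}(X_1)$, $k\in\mathbb Z^d$, with block $k$ labelled by $sk$. It is an isometry. In $N_jV-VX_j$, move $X_j$ to the left until it reaches $f_{k_j}(X_j)$. In the squared norm of each resulting term, the outer factors disappear on summing over their indices, because $\sum_lf_l^2=1$. Therefore

$$\|N_jV-VX_j\|\le\sqrt n\,\Big(s+\frac{\pi d\delta}{2s}\Big).$$

Hence $\Psi_{\Re^d}(X)\le Cn\delta$ by (2), and Theorem 3.2 applies. **QED**

No bound on the norms of the $X_i$ is needed. Scaling a fixed noncommuting pair shows that the exponent $1/2$ is optimal for $d\ge2$.

## 4 The Hermitian case

The scalars are now complex. Let $n$ be even and $j=(n-1)/2$. Let $J=(J_1,J_2,J_3)$ be the spin-$j$ matrices, and put $X=J/(j+1)$. The $X_i$ are contractions. In the standard basis, $X_3$ is diagonal with decreasing nonzero entries, and $X_1,X_2$ are tridiagonal. Also $\sum_iJ_i^2=j(j+1)I$.

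We use the following standard facts about coherent states [9]. There are unit vectors $e_a\in\mathbb C^n$, indexed by the unit sphere $\mathbb S\subset\Re^3$ with normalized measure $da$, such that

$$n\int e_ae_a^*\,da=I,\qquad n\int a\,e_ae_a^*\,da=X,\qquad|e_a^*e_{a'}|=\big(1-|a-a'|^2/4\big)^j.$$

Thus $(V\xi)(a)=\sqrt n\,e_a^*\xi$ defines an isometry into $L^2(\mathbb S)$. If $N$ is multiplication by $a$, then

$$\|NV-VX\|^2=n-\|X\|^2=n/(j+1)<2.\tag{13}$$

Let $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ be the Pauli matrices. By the rule for adding spins, $\sum_i\sigma_i\otimes X_i$ has $n+1$ positive and $n-1$ negative eigenvalues.

**Lemma 4.1** *There are absolute constants $c,C>0$ such that $\|X-Y\|^2\ge c\log n-C$ for every commuting Hermitian triple $Y$.*

**Proof.** By (13), it suffices to prove such a bound for $\|NV-VY\|^2$. Moving the joint eigenvalues $y_k$ of $Y$ to nearest points of $\mathbb S$ at most quadruples this quantity. So assume $y_k\in\mathbb S$. Let $v_k$ be the columns of $V$ in a joint eigenbasis of $Y$. Then

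$$\|NV-VY\|^2=\sum_k\int|v_k(a)|^2|a-y_k|^2\,da .$$

For $q\in\Re^3$ with $|q|=1-r<1$, and $a\in\mathbb S$, put

$$F_q(a)=\frac{(1-|q|^2)(a-q)}{|a-q|^2}-q,\qquad G_q(a)=\sigma\cdot F_q(a)=(1-|q|^2)\big(\sigma\cdot(a-q)\big)^{-1}-\sigma\cdot q.$$

Direct calculation gives

$$|F_q(a)|=1,\qquad|F_q(a)-F_q(y)|=\frac{(1-|q|^2)|a-y|}{|a-q|\,|y-q|}\le\frac{2|a-y|}r.\tag{14}$$

We suppress tensor products with the identity on $\mathbb C^2$. By the Schur test, the commutator of $G_q(N)$ with $VV^*$ has operator norm at most

$$\frac{2n}r\int|a-a'|\big(1-|a-a'|^2/4\big)^j\,da'=\frac{4n}r\int_0^1\sqrt t\,(1-t)^j\,dt\le\frac C{r\sqrt n}.$$

Hence $V^*G_q(N)V$ is invertible for $r\ge r_n:=2C/\sqrt n$. By continuity from $q=0$, it has $n+1$ positive eigenvalues. The Hermitian involution $G_q(Y)$ has exactly $n$. The two matrices are therefore at distance at least 1 in operator norm, and so

$$\|G_q(N)V-VG_q(Y)\|_{op}\ge1\qquad(r_n\le r\le1).\tag{15}$$

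Put $s=r/12$, and let $V_s$ have the columns $v_k(a)\exp(-|a-y_k|^2/(2s^2))$. Then $V_s$ is the mean of $e^{i\xi\cdot N/s}Ve^{-i\xi\cdot Y/s}$ over a standard Gaussian vector $\xi\in\Re^3$. Gaussian integration by parts gives $\|N_iV_s-V_sY_i\|_{op}\le s$. The resolvent identity then gives

$$\|G_q(N)V_s-V_sG_q(Y)\|_{op}\le2r\cdot3s/r^2=\tfrac12 .$$

By (15), the same expression with $V-V_s$ in place of $V_s$ has Frobenius norm at least $1/2$. Writing $\ell=|a-y_k|$, we obtain

$$c\le\sum_k\int|v_k(a)|^2\,|F_q(a)-F_q(y_k)|^2\min(1,\ell/r)\,da.\tag{16}$$

Average over the direction of $q$. The larger of $|a-q|$ and $|y_k-q|$ is at least $\max(r,\ell/2)$. By the Poisson formula, the mean of $|a-q|^{-3}$ is $(1-|q|^2)^{-1}\le1/r$, and the same holds with $y_k$ in place of $a$. So (14) bounds the mean of $|F_q(a)-F_q(y_k)|^2$ by $16\ell^2\min(1,r/\ell)$. Thus (16) becomes

$$c'\le\sum_k\int|v_k(a)|^2\,\ell^2\min(\ell/r,r/\ell)\,da .$$

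Integrating against $dr/r$ over $[r_n,1]$ gives $c'\log(1/r_n)\le2\|NV-VY\|^2$. **QED**

**Theorem 4.1** *For pairs of complex Hermitian matrices, a nonempty closed set $\Gamma\subset\Re^2$ has a merit function of FB type if and only if it is porous. If $\Gamma$ is porous, $\Psi_\Gamma$ is such a function. If it is not, no function satisfies both (P1) and (P3).*

**Proof.** For porous $\Gamma$, use Theorem 3.1 and Lemmas 2.1 and 2.2.

Suppose that $\Gamma$ is not porous and that some function satisfies (P1) and (P3). By Lemma 2.2, $\Gamma$ is localizing. Its translated and rescaled copies are localizing with the same constant. Since $\Gamma$ is not porous, every finite list of points in the plane is a limit of lists contained in such copies. For fixed $P$, both $\mathcal E(P)$ and $\inf_{V'}\mathcal E(V')$ depend continuously on the labels. Hence $\Re^2$ is localizing, and so is a closed disc.

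The localizing property passes to bi-Lipschitz images, because the column labels can be taken in the set itself. Thus the closed upper and lower hemispheres $\mathbb S^\pm$ are localizing.

Let $X^\pm$ be the compressions of the spin triple $X$ to the positive and negative spectral subspaces of $X_3$. Let $V^\pm$ be the corresponding restrictions of $V$. Tridiagonality gives $\|X-\operatorname{diag}(X^+,X^-)\|\le2$. So $\|NV^\pm-V^\pm X^\pm\|\le4$ by (13).

Replacing $N_3$ by $\pm|N_3|$ does not increase this norm, since $\pm X_3^\pm$ is diagonal and positive. Partitioning the sphere into small cells now gives admissible families in (1), and shows that $\Psi_{\mathbb S^\pm}(X^\pm)\le32$.

By Lemma 2.2, $X^+$ and $X^-$ lie within a distance independent of $n$ from commuting triples. The same is then true of $X$, which contradicts Lemma 4.1. **QED**

In particular, commutativity of two real symmetric matrices has a merit function of FB type, while commutativity of two Hermitian matrices has none.
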